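\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts,booktabs,indentfirst}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\step}[1]{\vspace{.08in}\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\textbf{Proof} }
\newcommand{\epf}{\hfill$\square$\vspace{.08in}}
\begin{document}

\title{\bf Doubly robust estimation with general working models:\\ the sharp worst-case exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
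\maketitle

\begin{abstract}
Suppose that the mean of a potential outcome can be estimated at rate $n^{-\alpha}$ uniformly over a propensity score model, and at rate $n^{-\beta}$ uniformly over an outcome regression model, where $0<\alpha,\beta\le 1/2$. We determine what can be guaranteed when it is only known that one of the two models is correct. Outcomes are bounded, overlap is strong and the covariate laws are dominated. The propensity score model may be any restriction on the law of covariates and treatment. The outcome model may be any restriction on the law of covariates and outcome among the treated. Three results are proved. First, if the mean can be estimated over one working model, then the nuisance function of that model can be learned in $L_2$. Second, there is always a doubly robust estimator with rate $n^{-\gamma}$, where $\gamma=\min(\alpha,\beta)/\{2-\max(\alpha,\beta)\}$. Third, for every $(\alpha,\beta)$ there is a pair of models, both restricting the covariate law, for which this rate is optimal up to a factor $\log^3n$. In particular, two root-$n$ models always admit a doubly robust estimator with rate $n^{-1/3}$, and the exponent $1/3$ cannot be improved in general.

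\vspace{.08in}\noindent
{\bf Keywords:} Average treatment effect; Doubly robust estimation; Minimax rate; Misspecification; Union model
\end{abstract}

\section{Introduction}
An average treatment effect (ATE) can be estimated from a model for the propensity score (PS) or from a model for the outcome regression (OR). A doubly robust (DR) estimator works on the union of the two models, see \cite{rrz} and \cite{srr}. Guo, Ye, Fan and Zhu \cite{guo} studied the nine combinations of parametric, single-index and nonparametric working models, and asked what is lost when one model of the pair is wrong. In their results only the asymptotic variance changes. The rate remains $n^{-1/2}$.

This paper asks the same question about all combinations at once. Given how well each of two working models performs when it is known to be correct, how well can one do on their union? Even the existence of a uniformly consistent DR estimator is not obvious. The classical construction starts from estimates of the nuisance functions, and an estimator of the treatment effect need not supply any. Moreover, in other problems a union of models can be much harder than each of its parts \cite{cailow}.

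The existence of DR estimators was studied by Robins and Rotnitzky \cite{rr} through estimating functions. Frangakis \cite{frangakis} gave a logical characterization at the level of consistency. The importance of uniformity was shown by Robins and Ritov \cite{ritov}. Rates are known under smoothness \cite{hoif, newey} and for convex classes \cite{hw}. Closest in spirit to our work is the structure-agnostic theory, see \cite{bkw}, \cite{jin}, \cite{bonvini}, \cite{gu1} and \cite{gu2}. There one is given nuisance estimates or function classes with known errors, and optimal rates are expressed through those errors. We assume nothing about the estimation of nuisance functions or the size of any class. Our only input is that the scalar target is estimable under each model separately. We know of no earlier bound for the union from this input alone.

We work with $\theta=\E[Y(1)]$ under bounded outcomes, strong overlap and dominated covariate laws. A $PS$ model is any restriction on the law of covariates and treatment. An $OR$ model is any restriction on the law of covariates and outcome among the treated. In this setting we prove the following.
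\begin{itemize}
\item Estimation implies learning. If $n$ observations give accuracy $\epsilon\ge n^{-1/2}$ for $\theta$ over one working model, then $O(\epsilon n^2)$ observations give squared $L_2$ error $O(\epsilon)$ for the nuisance function of that model.
\item A DR estimator always exists. If $n$ observations give accuracy $\epsilon\ge n^{-1/2}$ over each model, then $O(\epsilon n^2)$ observations give accuracy $O(\epsilon)$ over the union. Rates $n^{-\alpha}$ and $n^{-\beta}$, with $\alpha,\beta\in(0,1/2]$, give the DR rate $n^{-\gamma}$, where
\begin{equation}\label{gamma}
\gamma=\min\Big\{\frac{\alpha}{2-\beta},\frac{\beta}{2-\alpha}\Big\}=\frac{\min(\alpha,\beta)}{2-\max(\alpha,\beta)}.
\end{equation}
\item The exponent (\ref{gamma}) is sharp for every $(\alpha,\beta)$. We construct two fixed models with these rates whose union has minimax risk at least of order $n^{-\gamma}/\log^3n$. These models tie the nuisance functions to the covariate law.
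\end{itemize}
The table shows the worst-case exponent for nine combinations.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\beta=1/2$ & $\beta=1/3$ & $\beta=1/4$\\
\midrule
$\alpha=1/2$ & $1/3$ & $2/9$ & $1/6$\\
$\alpha=1/3$ & $2/9$ & $1/5$ & $3/20$\\
$\alpha=1/4$ & $1/6$ & $3/20$ & $1/7$\\
\bottomrule
\end{tabular}
\end{center}

Several ideas in the proofs come from elsewhere. Turning a procedure with a scalar output into a learner is in the spirit of the reductions from learning to refutation in \cite{vadhan} and \cite{kothari}. We average derivatives along a segment, as in integrated gradients \cite{ig} and nonsmooth optimization \cite{zhang}. Squared loss serves as a potential, as in multicalibration \cite{multi}, and we use the Riesz loss of \cite{riesz}. Clipping a DR estimate between two singly robust estimates appears in \cite{testa}. One step uses the $\chi^2$ form of the ``less noisy'' order of channels \cite{makur}. The lower bound uses Poisson moment matching, as in \cite{wuyang} and, for treatment effects, \cite{zeng}.

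Section 2 defines the models and constructs the estimator. Section 3 states the three theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Doubly Robust Estimation}

\subsection{Notation and setup}
Let $X$ be a covariate in a measurable space $\cX$, let $D\in\{0,1\}$ be the treatment, and let $Y=Y(D)$, where $Y(0)$ and $Y(1)$ are the potential outcomes. The ATE is a difference of two means, which can be treated one at a time (Remark \ref{ate}). We therefore study $\theta=\E[Y(1)]$, using independent copies of $O=(X,D,DY)\sim P$. Write
$$p(x)=P(D=1|X=x),\qquad g(x)=1/p(x),\qquad m(x)=\E[Y|X=x,D=1].$$

\begin{assumption}\label{a1}
$Y(1)$ is independent of $D$ given $X$, $0\le Y\le1$, and $c\le p(X)\le1-c$ for a known $c\in(0,1/2)$.
\end{assumption}
\begin{assumption}\label{a2}
The law of $X$ is absolutely continuous with respect to a fixed $\sigma$-finite measure $\nu$.
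\end{assumption}

Let $\cM$ be the set of all laws of $O$ allowed by these assumptions. Put $\mu(dx)=P(X\in dx,D=1)$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L_2(\mu)$. Then $\theta=\ip{g}{m}$. The function $g$ takes values in $I=[1/(1-c),1/c]$. Let $\iota$ be the increasing affine map of $[0,1]$ onto $I$, and let $\clip_J$ denote projection onto an interval $J$.

\begin{assumption}\label{a3}
Membership in the $PS$ model $\cP\subset\cM$ depends only on the law of $(X,D)$. Membership in the $OR$ model $\cQ\subset\cM$ depends only on the conditional law of $(X,Y)$ given $D=1$.
\end{assumption}

Thus $\cP$ leaves the outcome free, and $\cQ$ leaves the controls free subject to overlap. For any class of functions $\mathcal F$, the set $\{p\in\mathcal F\}$ is a $PS$ model and $\{m\in\mathcal F\}$ is an $OR$ model. This covers parametric, single-index and smoothness classes, and their locally misspecified neighbourhoods. Conditions on the covariate law may be added; in $\cQ$ they must concern the covariates of the treated. For $\mathcal N\subset\cM$ define the minimax risk
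$$R_n(\mathcal N)=\inf_{\hat\theta}\sup_{P\in\mathcal N}\big[\E_P\{\hat\theta(O_1,\dots,O_n)-\theta(P)\}^2\big]^{1/2}.$$
By clipping and Jensen's inequality, estimators may be taken nonrandomized and $[0,1]$-valued. The letter $C$ denotes constants that depend only on $c$, unless stated otherwise.

\subsection{Estimation procedures and further assumptions}
The procedure takes the following inputs. Theorem \ref{t1} will show that (b) can be obtained from estimators as in (a).

\begin{assumption}\label{a4}
(a) The $[0,1]$-valued estimators $A$ and $B$ use $n_1$ and $n_2$ observations. They have root mean squared error at most $\epsilon$ on $\cP$ and on $\cQ$ respectively, and $n_1\epsilon^2\ge1$, $n_2\epsilon^2\ge1$.
(b) There are pilot estimators $\hat g:\cX\to I$ and $\hat m:\cX\to[0,1]$, and numbers $\Phi_1,\Phi_2>0$, with $\E\|\hat g-g\|^2\le\Phi_1$ on $\cP$ and $\E\|\hat m-m\|^2\le\Phi_2$ on $\cQ$.
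\end{assumption}
Nothing is assumed about any of these estimators outside its own model. Every draw below uses a fresh observation.

\step{Step 1: differentiating a statistic.} Let $V$ be a bounded statistic of $n$ arguments and let $P_0,P_1$ be two laws. For each of the $n$ slots, take two draws from $P_0$ and two from $P_1$. Given $s\in[0,1]$, fill the slots independently. With probability $s$ use one of the slot's two $P_1$ draws, and otherwise one of its two $P_0$ draws, chosen by a fair coin. Let $\E^*_s$ average over these choices, and define
\begin{equation}\label{phi}
\varphi(o)=2\int_{1/4}^{3/4}\sum_{i=1}^n\E^*_s\big[V\mbox{ with its $i$th argument replaced by }o\big]\,ds.
\end{equation}

\step{Step 2: running $A$ and $B$ on synthetic data.} For $h:\cX\to[0,1]$, let $P^h$ be the law under which $(X,D)$ is as under $P$ and the outcome is Bernoulli with mean $1/4+h(X)/2$. One draw from $P$ yields a draw from $P^h$ if $h$ is known. The same is true for $h=m$, by using $Y$ in place of $h(X)$. Apply Step 1 to $V=A$ and $(P^{h_0},P^{h_1})$, and put
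$$G[h_0,h_1](x)=\varphi(x,1,1)-\varphi(x,1,0).$$

For $h:\cX\to I$, define a law $Q^h$ with an extra blank symbol $*$. Its treated part is $(c/2)P(\cdot,D=1)$. Its control part has covariate measure $(c/2)(h-1)\mu$. The remaining mass, at least $1/2$, is on $*$. For known $h$ it is simulated from one draw of $P$ as follows. A treated unit is kept with probability $c/2$ and turned into a control with probability $(c/2)\{h(X)-1\}$; in all other cases the output is $*$. For $h=\iota(m)$, use $\iota(Y)$ in place of $h(X)$. For $h=g$, keep any unit with probability $c/2$ and output $*$ otherwise.

Let $B$ use $n$ observations. Given $\lceil4n/c^2\rceil$ draws, let $B'$ be $B$ evaluated on the first $n$ nonblank draws, multiplied by $2/c$ times the nonblank fraction. Put $B'=0$ if fewer than $n$ draws are nonblank. Apply Step 1 to $V=B'$ and $(Q^{h_0},Q^{h_1})$, and put
$$H[h_0,h_1](x)=(c/2)\{\varphi(x,0,0)-\varphi(*)\}.$$

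\step{Step 3: updating the pilots.} Compute the pilots, and values $\hat A,\hat B$ of the two estimators. Let $\sigma=1$ if $\hat A\ge\hat B$ and $\sigma=-1$ otherwise. Set
$$T_1=\lceil\Phi_2n_1\rceil,\qquad T_2=\lceil\Phi_1n_2\rceil,\qquad\eta_i=1/(n_i\epsilon),\qquad\tau_i=\eta_iT_i.$$
Define a right-continuous step path $(g_t,m_t)$, $0\le t\le1$, with $(g_0,m_0)=(\hat g,\hat m)$ and jumps
\begin{equation}\label{update}
\begin{split}
m_t&=\clip_{[0,1]}\big\{m_{t-}+\sigma\eta_1(G[m_{t-},m]-\bar g_t)\big\},\qquad t=1/T_1,2/T_1,\dots,1,\\
g_t&=\clip_{I}\big\{g_{t-}-\sigma\eta_2(H[g_{t-},g]-\bar m_t)\big\},\qquad t=1/T_2,2/T_2,\dots,1.
\end{split}
\end{equation}
Here $\bar g_t$ is the average of $g_s$ over $t-1/T_1\le s<t$, and $\bar m_t$ is the average of $m_s$ over $t-1/T_2\le s<t$.

\step{Step 4: the estimator.} Let $\ell_{\rm or}(h)=D\{Y-h(X)\}^2$ and $\ell_{\rm ps}(h)=Dh(X)^2-2h(X)$. Let $\hat J$ be the mean, over $n_3=\lceil\epsilon^{-2}+\Phi_1^{-2}+\Phi_2^{-2}\rceil$ observations, of
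$$\Psi=\int_0^1\big[m_t(X)+Dg_t(X)\{Y-m_t(X)\}\big]dt+\sigma\frac{\ell_{\rm or}(m_0)-\ell_{\rm or}(m_1)}{2\tau_1}-\sigma\frac{\ell_{\rm ps}(g_0)-\ell_{\rm ps}(g_1)}{2\tau_2}.$$
Put $\tilde\theta=\mathrm{median}(\hat A,\hat B,\hat J)$. The final estimator $\hat\theta$ is the median of five independent copies of $\tilde\theta$.

The first term of $\Psi$ is the classical DR score, averaged along the path. To see the purpose of the other two, suppose $\hat A\ge\hat B$. Under $\cP$, any downward bias of the classical score is matched by a fall in the outcome loss, which is added back. The propensity loss can hardly fall, because $\hat g$ is already accurate. So $\hat J$ is not much below $\theta$. In the same way, under $\cQ$ it is not much above $\theta$. These one-sided bounds are all that the median needs.

\section{Convergence rates}
We first consider a single working model, and then the union. Proofs are in Appendix 5.2.

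\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $n\epsilon^2\ge1$.

(a) If $R_n(\cP)\le\epsilon$, there is an estimator $\hat g:\cX\to I$, using at most $C\epsilon n^2$ observations, with $\sup_{P\in\cP}\E\|\hat g-g\|^2\le C\epsilon$.

(b) If $R_n(\cQ)\le\epsilon$, there is an estimator $\hat m:\cX\to[0,1]$, using at most $C\epsilon n^2$ observations, with $\sup_{P\in\cQ}\E\|\hat m-m\|^2\le C\epsilon$.
\end{theorem}

\begin{remark}
A rate $n^{-\alpha}$ for $\theta$ thus gives squared $L_2$ error $O(N^{-\alpha/(2-\alpha)})$ from $N$ observations. The estimator in (b) is explicit. The estimator in (a) is obtained from a minimax theorem, and this is the only place where Assumption \ref{a2} is needed.
\end{remark}

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.

(a) If $R_n(\cP)\le\epsilon$, $R_n(\cQ)\le\epsilon$ and $n\epsilon^2\ge1$, then $R_N(\cP\cup\cQ)\le C\epsilon$ for all $N\ge C\epsilon n^2$.

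(b) Let $\alpha,\beta\in(0,1/2]$ and $K\ge1$. If $R_n(\cP)\le Kn^{-\alpha}$ and $R_n(\cQ)\le Kn^{-\beta}$ for all $n$, then
$$R_N(\cP\cup\cQ)\le C_KN^{-\gamma}\quad\mbox{for all }N,$$
where $\gamma$ is given by (\ref{gamma}) and $C_K$ depends only on $c$ and $K$.
\end{theorem}

\begin{remark}
By (a), a uniformly consistent DR estimator exists if and only if each working model admits a uniformly consistent estimator. The constants do not depend on the models, so (a) also applies to models whose dimension grows with $n$.
\end{remark}

\begin{remark}
Efficiency under two correct models can be retained. In (b), let $\theta'$ be the median of the DR estimator and two full-sample estimators with rates $N^{-\alpha}$ on $\cP$ and $N^{-\beta}$ on $\cQ$. Then $\theta'$ has rate $N^{-\gamma}$ on the union and error $o_p(N^{-\gamma})$ on the intersection. Clip any preferred estimator to $[\theta'-N^{-\gamma},\theta'+N^{-\gamma}]$. The result has rate $N^{-\gamma}$ on the union. At every $P\in\cP\cap\cQ$ where the preferred estimator is root-$N$ consistent, the clipping is inactive with probability tending to one. So the bound of Hahn \cite{hahn} is attained there whenever the preferred estimator attains it.
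\end{remark}

\begin{theorem}\label{t3}
Let $c\in(0,1/2)$ and $\alpha,\beta\in(0,1/2]$. There are models $\cP$ and $\cQ$ on a countable covariate space, satisfying Assumptions \ref{a1}--\ref{a3} and not depending on the sample size, such that
$$R_n(\cP)\le Cn^{-\alpha}\quad\mbox{and}\quad R_n(\cQ)\le Cn^{-\beta}\quad\mbox{for all }n,$$
while, with $\gamma$ given by (\ref{gamma}),
$$R_N(\cP\cup\cQ)\ge\frac{N^{-\gamma}}{C\log^3N}\quad\mbox{for all sufficiently large }N.$$
\end{theorem}

\begin{remark}\label{ate}
For the ATE, apply Theorem \ref{t2} to each arm, exchanging $D$ and $1-D$ for $\E[Y(0)]$. Suppose both means have rate $n^{-\alpha}$ under the $PS$ model, and each has rate $n^{-\beta}$ under the $OR$ model of its arm. Then the ATE has rate $n^{-\gamma}$ whenever the $PS$ model holds or both $OR$ models hold. Theorem \ref{t3} becomes a statement about the ATE when $Y(0)=0$ is known.
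\end{remark}

The models in Theorem \ref{t3} work as follows. There are many strata, each too small for its propensity score or mean outcome to be estimated. Each stratum has auxiliary covariate values, which we call tags. The $PS$ model asserts that the frequencies of one family of tags give the propensity scores, up to a small $L_1$ error. The $OR$ model asserts the same about a second family and the mean outcomes. If the right family is known, averaging over strata removes the noise in the tag counts. The small errors that the models permit are arranged so that $N$ observations cannot tell which family is right.

\section{Discussion}
For the classical pairs in \cite{guo}, protection against a wrong model affects only a constant. For general pairs satisfying Assumptions \ref{a1}--\ref{a3}, the protection is always available, but it may cost a power of $n$. Formula (\ref{gamma}) gives the largest possible cost.

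The exponent is a worst case, and particular pairs can do much better. Theorem \ref{t3} uses restrictions on the covariate law, so it does not settle the worst case among models that restrict only $p$ or only $m$. Theorem \ref{t2} uses the freedom of the controls under $\cQ$, so it does not cover an $OR$ model that fixes the marginal law of $X$. Finally, the procedure requires the accuracy of its inputs to be known and splits the sample many times. It is meant to establish what is attainable, and we have not studied it numerically.

\section{Appendix}
Assumptions \ref{a1}--\ref{a3} are in force throughout. Auxiliary notation is local to each proof.

\subsection{Double robustness}

\begin{lemma}\label{l1}
Let $P_s=(1-s)P_0+sP_1$ and let $\vartheta(s)$ be affine. Suppose $\E_{P_s}\{V-\vartheta(s)\}^2\le\epsilon^2$ for all $s\in[0,1]$. Then $\varphi$ in (\ref{phi}) satisfies
$$\E\Big[\int\varphi\,d(P_1-P_0)-\{\vartheta(1)-\vartheta(0)\}\Big]^2\le22\epsilon^2,\qquad\E\,\Var_{o\sim P_{1/2}}\{\varphi(o)\}\le2n\epsilon^2.$$
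\end{lemma}

\pf Group the draws of slot $i$ into two independent pairs $Z_i=(O_i^0,O_i^1)$ and $Z_i'$, each with law $P_0\times P_1$. For a function $F(Z_1,\dots,Z_n)$, write $F=\sum_SF_S$ for its Hoeffding decomposition. Let $\mathsf SF$ be the average of $F$ over the $2^n$ ways of using $Z_i$ or $Z_i'$ in each slot. Two independent choices agree on all of $S$ with probability $2^{-|S|}$. Therefore
\begin{equation}\label{smooth}
\E(\mathsf SF)^2=\sum_S2^{-|S|}\E F_S^2.
\end{equation}
Let $\zeta_i$ be independent Bernoulli$(s)$ variables. Let $\psi_{i,s}(o)$ be the expectation over $\zeta$ of $V(O_1^{\zeta_1},\dots,O_n^{\zeta_n})$ with the $i$th argument replaced by $o$. Then $\varphi=2\int_{1/4}^{3/4}\sum_i\mathsf S\psi_{i,s}\,ds$.

For the first bound, put $u_i(s)=\psi_{i,s}(O_i^1)-\psi_{i,s}(O_i^0)$ and $U_i=2\int_{1/4}^{3/4}u_i(s)ds$. The function $M(s)=\E_\zeta V(O_1^{\zeta_1},\dots,O_n^{\zeta_n})$ has derivative $\sum_iu_i(s)$, and $\E\{M(s)-\vartheta(s)\}^2\le\epsilon^2$. Hence $F=\sum_iU_i=2\{M(3/4)-M(1/4)\}$ satisfies
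$$\E(F-\Delta)^2\le16\epsilon^2,\qquad\Delta=\vartheta(1)-\vartheta(0).$$
Also $\E_\zeta[V(\zeta_i-s)]=s(1-s)u_i(s)$. Bessel's inequality gives $s(1-s)\sum_iu_i(s)^2\le\E_\zeta\{V-\vartheta(s)\}^2$, so $\sum_i\E U_i^2\le16\epsilon^2/3$.

Let $K=\sum_i\E_{Z_i}U_i$, where $\E_{Z_i}$ integrates out $Z_i$. Then $\int\varphi\,d(P_1-P_0)=\mathsf SK$ and $K_S=F_S-\sum_{i\in S}(U_i)_S$. By (\ref{smooth}) and $|S|2^{1-|S|}\le1$,
$$\E(\mathsf SK-\Delta)^2\le(\E F-\Delta)^2+\sum_{S\ne\emptyset}2^{1-|S|}\Big\{\E F_S^2+|S|\sum_i\E(U_i)_S^2\Big\}\le\E(F-\Delta)^2+\sum_i\E U_i^2\le22\epsilon^2.$$

For the second bound, fix $s$ and let $V=\sum_SV_S$ be the Hoeffding decomposition under $P_s^n$. Then $\psi_{i,s}(o)-\int\psi_{i,s}dP_s$ is the sum over $S\ni i$ of $\E_\zeta V_S$ with $i$th argument $o$. As a function of $Z$, this term is a Hoeffding component with index set $S\setminus\{i\}$. Its second moment, with $o\sim P_s$, is at most $\E V_S^2$. By (\ref{smooth}),
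$$\E\,\Var_{P_s}\Big(\sum_i\mathsf S\psi_{i,s}\Big)\le n\sum_i\sum_{S\ni i}2^{1-|S|}\E V_S^2\le n\Var(V)\le n\epsilon^2.$$
Since $P_{1/2}\le2P_s$ for $s\in[1/4,3/4]$, we have $\Var_{P_{1/2}}\le2\Var_{P_s}$. Convexity of the variance completes the proof.\epf

\begin{lemma}\label{l2}
Let $n\epsilon^2\ge1$, and let $h_0,h_1$ be nonrandom.

(a) Let $A$ use $n$ observations and have root mean squared error at most $\epsilon$ on $\cP$. For $P\in\cP$, the function $G=G[h_0,h_1]$ satisfies $\E\ip{G-g}{h_1-h_0}^2\le C\epsilon^2$ and $\E\|G\|^2\le Cn\epsilon^2$.

(b) Let $B$ use $n$ observations and have root mean squared error at most $\epsilon$ on $\cQ$. For $P\in\cQ$, the function $H=H[h_0,h_1]$ satisfies $\E\ip{H-m}{h_1-h_0}^2\le C\epsilon^2$ and $\E\|H\|^2\le Cn\epsilon^2$.
\end{lemma}

\pf (a) The map $h\mapsto P^h$ is affine, $P^h\in\cP$, and $\theta(P^h)=1/4+\ip{g}{h}/2$. So Lemma \ref{l1} applies. We have $\int\varphi\,d(P^{h_1}-P^{h_0})=\ip{G}{h_1-h_0}/2$. Conditioning on $(X,D)$ gives $\Var(\varphi)\ge(3/16)\|G\|^2$ under every $P^h$.

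(b) The map $h\mapsto Q^h$ is affine. A draw is nonblank with probability $(c/2)\ip{h}{1}\ge c^2/2$. Given that it is nonblank, it has propensity score $1/h$ and the same treated law as $P$. This conditional law therefore belongs to $\cQ$, and its target is $\ip{h}{m}/\ip{h}{1}$. The factor multiplying $B$ in $B'$ has mean $\ip{h}{1}$ and variance at most $C/n$. By Chebyshev's inequality, fewer than $n$ draws are nonblank with probability at most $C/n$. Hence $\E_{Q^h}(B'-\ip{h}{m})^2\le C\epsilon^2$, and Lemma \ref{l1} applies.

We have $\int\varphi\,d(Q^{h_1}-Q^{h_0})=\ip{H}{h_1-h_0}$. Write $\Var(\varphi)=\E\{\varphi(o)-\varphi(o')\}^2/2$ for independent $o,o'$, and keep only the pairs made of a control and a blank. Since $Q^h(*)\ge1/2$ and $h-1\ge c$, this gives $\Var(\varphi)\ge\|H\|^2$.\epf

\begin{lemma}\label{l3}
Under Assumption \ref{a4}, $\sup_{P\in\cP\cup\cQ}\E(\hat\theta-\theta)^2\le C\epsilon^2$. Apart from five runs of the pilots, $\hat\theta$ uses at most
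$$C\big(n_1+n_2+\Phi_2n_1^2+\Phi_1n_2^2+\Phi_1^{-2}+\Phi_2^{-2}\big)$$
observations.
\end{lemma}

\pf The count follows from the definitions, since $\epsilon^{-2}\le n_1$. Let $J$ be the mean of $\Psi$ given the output of Step 3. Put
$$\rho=\int_0^1\ip{g-g_t}{m-m_t}dt,\quad\Gamma_m=\|m-m_0\|^2-\|m-m_1\|^2,\quad\Gamma_g=\|g-g_0\|^2-\|g-g_1\|^2.$$
The classical score has mean $\theta-\ip{g-g_t}{m-m_t}$. Up to terms free of $h$, the means of $\ell_{\rm or}(h)$ and $\ell_{\rm ps}(h)$ are $\|m-h\|^2$ and $\|g-h\|^2$. Therefore
\begin{equation}\label{J}
\sigma(J-\theta)=-\sigma\rho+\frac{\Gamma_m}{2\tau_1}-\frac{\Gamma_g}{2\tau_2}.
\end{equation}
We have $\tau_1\ge\Phi_2/\epsilon$ and $\tau_2\ge\Phi_1/\epsilon$. Hence $|\Psi|\le C(1+\epsilon/\Phi_1+\epsilon/\Phi_2)$ and $\E|\hat J-J|\le C\epsilon$.

Consider an update of $m_t$ in (\ref{update}), and write $G_t=G[m_{t-},m]$. Clipping does not increase the distance to $m$, so
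$$\|m-m_{t-}\|^2-\|m-m_t\|^2\ge2\sigma\eta_1\ip{G_t-\bar g_t}{m-m_{t-}}-\eta_1^2\|G_t-\bar g_t\|^2.$$
The average of $\ip{g-\bar g_t}{m-m_{t-}}$ over the $T_1$ updates is exactly $\rho$. Summing gives
$$\frac{\Gamma_m}{2\tau_1}\ge\sigma\rho-e_1,\qquad e_1=\frac1{T_1}\sum_t\Big\{|\ip{G_t-g}{m-m_{t-}}|+\frac{\eta_1}2\|G_t-\bar g_t\|^2\Big\}.$$
On $\cP$, Lemma \ref{l2}(a), applied conditionally on the past, gives $\E e_1\le C\epsilon+C\eta_1n_1\epsilon^2\le C\epsilon$. In the same way $\Gamma_g/(2\tau_2)\ge-\sigma\rho-e_2$, where $e_2\ge0$ and $\E e_2\le C\epsilon$ on $\cQ$. Inserting each bound into (\ref{J}), we obtain
$$-e_1-\frac{\|g-\hat g\|^2}{2\tau_2}\le\sigma(J-\theta)\le e_2+\frac{\|m-\hat m\|^2}{2\tau_1}.$$
Thus the negative part of $\sigma(\hat J-\theta)$ has mean at most $C\epsilon$ on $\cP$, and its positive part has mean at most $C\epsilon$ on $\cQ$.

Since $\sigma\hat B\le\sigma\hat A$, the median satisfies
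$$\min(\sigma\hat J,\sigma\hat A)\le\sigma\tilde\theta\le\sigma\hat A,\qquad\sigma\hat B\le\sigma\tilde\theta\le\max(\sigma\hat J,\sigma\hat B).$$
Use the first pair of inequalities on $\cP$ and the second on $\cQ$. In both cases $\E|\tilde\theta-\theta|\le C\epsilon$. Finally, $|\hat\theta-\theta|>x$ requires three of the five copies to err by more than $x$. This has probability at most $\min\{1,10(C\epsilon/x)^3\}$. Integrating against $2x\,dx$ proves the claim.\epf

\subsection{Proof of Main Results}

\subsubsection{Proof of Theorem \ref{t1}}
Take an estimator $A$, or $B$, with root mean squared error at most $2\epsilon$ on its model.

\step{(a) A recursion.} Let $f$ be $g$ or $m$, and let $J$ be its range, $I$ or $[0,1]$. Suppose that for any known $f_t:\cX\to J$ we can produce, from $Cn$ fresh observations, a function $F_t$ with
\begin{equation}\label{oracle}
|\E\ip{F_t-f}{f-f_t}|\le C\epsilon,\qquad\E\|F_t\|^2\le Cn\epsilon^2.
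\end{equation}
Start from a constant $f_1\in J$ and put $f_{t+1}=\clip_J\{f_t+(F_t-f_t)/(t+1)\}$. Expanding the square, $e_t=\E\|f-f_t\|^2$ satisfies
$$e_{t+1}\le\frac{t-1}{t+1}e_t+\frac{C\epsilon}{t+1}+\frac{Cn\epsilon^2}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum over $t\le T$. This gives $e_{T+1}\le C\epsilon+Cn\epsilon^2/T$. With $T=\lceil n\epsilon\rceil$ the error is at most $C\epsilon$. Since $n\epsilon\ge1$, the number $N_0$ of observations used is at most $C\epsilon n^2$.

For $f=m$, take $F_t=H[\iota(f_t),\iota(m)]$. It can be computed from the data and satisfies (\ref{oracle}) by Lemma \ref{l2}(b). This proves Theorem \ref{t1}(b).

For $f=g$, take $F_t=G[\iota^{-1}(f_t),\iota^{-1}(g)]$, which satisfies (\ref{oracle}) by Lemma \ref{l2}(a). This needs draws from $P^{\iota^{-1}(g)}$, which we call labelled observations. So $N_0$ labelled observations give risk at most $C\epsilon$ on $\cP$. They are not available, and it remains to show that ordinary observations $(X,D)$ do as well.

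\step{(b) Removing the labels under a prior.} Let $a_0,a_1$ be the $\nu$-densities of $P(X\in\cdot,D=0)$ and $\mu$. A labelled observation splits $a_1$ into $b_1=a_1\{1/4+\iota^{-1}(g)/2\}$ and $b_0=a_1-b_1$. Because $a_1g=a_0+a_1$, each $b_l$ is a linear combination of $a_0$ and $a_1$ with coefficients depending only on $c$. Also $b_l\ge c(a_0+a_1)/4$.

Let $\Pi$ be a finitely supported prior on $\cP$, and let $\xi(P)$ be any real function with prior mean zero. For some $C_0\ge1$ depending only on $c$,
$$\int\Big\{\frac{(\E_\Pi\xi a_0)^2}{\E_\Pi a_0}+\sum_{l=0}^1\frac{(\E_\Pi\xi b_l)^2}{\E_\Pi b_l}\Big\}d\nu\le C_0\int\sum_{l=0}^1\frac{(\E_\Pi\xi a_l)^2}{\E_\Pi a_l}d\nu.$$
The two integrals are the variances of the posterior mean of $\xi$ after one labelled observation and after one ordinary observation. Call an observation intermittent if it is a labelled observation with probability $1/C_0$ and empty otherwise. We have shown that, for every prior and every $\xi$, one ordinary observation leaves an expected posterior variance no larger than one intermittent observation does.

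Apply this to the posterior given all other observations, and exchange the observations one at a time. The same comparison then holds between $N$ ordinary and $N$ intermittent observations.

The Bayes risk for the loss $\|\hat g-g\|^2$ equals $\int\E_\Pi\{a_1(x)\}v(x)\,\nu(dx)$. Here $v(x)$ is the expected posterior variance of $g(x)$ under the prior proportional to $a_1(x)\Pi$. So the comparison holds for this Bayes risk too. Take $N=\lceil2C_0N_0\rceil$. Then $N$ intermittent observations include $N_0$ labelled ones, except with probability at most $C/N_0\le C\epsilon$. Consequently the Bayes risk from $N$ ordinary observations is at most $C\epsilon$ for every finitely supported prior.

\step{(c) From priors to one estimator.} We use the following form of the minimax theorem \cite{fan}. For a family of convex lower semicontinuous functions $r_P$ on a compact convex set, $\min\sup_Pr_P=\sup_\Pi\min\E_\Pi r_P$, where $\Pi$ ranges over finitely supported priors.

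We may take $\nu$ to be a probability measure. An estimator is an $I$-valued function on $(\cX\times\{0,1\})^N\times\cX$. Equip this space with the product of copies of $\nu$ and of counting measure. The estimators form a convex, weakly compact subset of the corresponding $L_2$ space. Each risk $r_P(\hat g)=\E_P\|\hat g-g\|^2$ is convex. It is norm continuous on this subset, by Assumption \ref{a2} and bounded convergence. Hence it is weakly lower semicontinuous, and Theorem \ref{t1}(a) follows.\epf

\subsubsection{Proof of Theorem \ref{t2}}
For (a), Theorem \ref{t1} gives pilots with $\Phi_1=\Phi_2=C\epsilon$, where we may take $C\ge1$. Apply Lemma \ref{l3} with $n_1=n_2=n$ and accuracy $2\epsilon$. Since $\epsilon^{-2}\le n\le\epsilon n^2$, at most $C\epsilon n^2$ observations are used.

For (b), let $M\ge1$. Apply Theorem \ref{t1} to $\cP$ with $n=\lceil M^{1/(2-\alpha)}\rceil$ and to $\cQ$ with $n=\lceil M^{1/(2-\beta)}\rceil$. This uses $C_KM$ observations and gives pilots with
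$$\Phi_1=CKM^{-\alpha/(2-\alpha)},\qquad\Phi_2=CKM^{-\beta/(2-\beta)}.$$
Assumption \ref{a4}(a) holds with $n_1=\lceil M^{\gamma/\alpha}\rceil$, $n_2=\lceil M^{\gamma/\beta}\rceil$ and $\epsilon=2KM^{-\gamma}$. By (\ref{gamma}),
$$\frac{2\gamma}\alpha-\frac\beta{2-\beta}\le1,\qquad\frac{2\gamma}\beta-\frac\alpha{2-\alpha}\le1.$$
So $\Phi_2n_1^2+\Phi_1n_2^2\le C_KM$. The other terms in Lemma \ref{l3} are at most $CM^{2/3}$. Thus $C_KM$ observations give risk at most $CKM^{-\gamma}$. Choose $M$ proportional to $N$; for bounded $N$ the claim is trivial.\epf

\subsubsection{Proof of Theorem \ref{t3}}
Put $\alpha_1=\max(\alpha,\beta)$ and $\alpha_2=\min(\alpha,\beta)$. Number the two models so that model $i$ is to have exponent $\alpha_i$, and write $i'=3-i$. For each large $N$ we build a piece of each model on a finite set $\cX_N$. The sets $\cX_N$ are disjoint, and each model is the union of its pieces. A single observation reveals the piece. It therefore suffices to prove the lower bound at sample size $N$ on the $N$th piece, and the upper bounds for all $n$ on each piece with constants free of $N$.

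Fix a large $N$ and define
\begin{gather*}
k=\lceil2\log_2N\rceil,\qquad r_i=N^{-\alpha_i/(2-\alpha_1)},\qquad\pi_i=r_i/k^3,\qquad\delta_1=r_1/r_2\le1,\qquad\delta_2=1,\\
u_\ell=2^{-\ell-3}\quad(1\le\ell\le k),\qquad L_0=4k^2/\delta_1,\qquad L_{i\ell}=4k^2/(\delta_{i'}u_\ell^2).
\end{gather*}
Then $r_2=N^{-\gamma}$ and $\pi_i=\delta_i\pi_2$. Direct substitution gives
\begin{equation}\label{balance}
Nr_i^{2/\alpha_i-1}=\delta_{i'},\qquad i=1,2.
\end{equation}

\step{(a) Matching moments.} Write $[x]$ for the unit mass at $x$. Write $\omega_\pm$ for the positive and negative parts of a signed measure $\omega$, and $v^\pm$ for those of a number $v$.

\begin{lemma}\label{l4}
Let $b\ge1$, $0\le x\le b$ and $L\ge4k^2b$. There is a finitely supported signed measure $\omega$ on $[b,L]$ with $\int t^jd\omega=1-x^{j-1}$ for $1\le j\le k$, where $0^0=1$, and with $\int t\,d|\omega|\le4k^2b/L$.
\end{lemma}

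\pf Let $f$ be a polynomial of degree less than $k$. Markov's polynomial inequality \cite{devore} states that $\max_{[0,L]}|f'|\le(2k^2/L)\max_{[0,L]}|f|$. As $2k^2b/L\le1/2$, it implies $\max_{[0,L]}|f|\le2\max_{[b,L]}|f|$. Hence $|f(1)-f(x)|\le(4k^2b/L)\max_{[b,L]}|f|$. By the Hahn--Banach and Carath\'eodory theorems, the functional $f\mapsto f(1)-f(x)$ is represented by a finitely supported signed measure on $[b,L]$ of total variation at most $4k^2b/L$. Divide this measure by $t$.\epf

\begin{lemma}\label{l5}
There are finitely supported laws $\Lambda_1,\Lambda_2$ of a vector $W=(a,z,(v_{i\ell})_{i\le2,\ell\le k})$, with expectations $\E_1,\E_2$, such that:

(i) $1\le a\le L_0$, $z\in\{-1,0,1\}$, and each $v_{i\ell}$ equals $tz$ for some $t\in\{0,1\}\cup[2,L_{i\ell}]$;

(ii) $\E_1$ and $\E_2$ agree on all polynomials of degree at most $k$ in $a$, $az$ and the $v_{i\ell}^\pm$;

(iii) $\E_2[az^2]-\E_1[az^2]\ge1/4$;

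(iv) $\E[a]\le2$ and $\E[a|v_{i\ell}|]\le4\delta_i$ under both laws;

(v) $\E_i[a|z|]\le2\delta_i$ and $\E_i[a|v_{i\ell}-z|]\le26\delta_iu_\ell$.
\end{lemma}

\pf We start with $(a,z)$. Take $\omega$ from Lemma \ref{l4} with $(b,x,L)=(1,0,L_0)$. Then $\int t\,d\omega=0$, $\int t^jd\omega=1$ for $2\le j\le k$, and $\int t\,d|\omega|\le\delta_1$. Let $\Upsilon_1=[0]$, let $\Upsilon_2$ be uniform on $\{-1,1\}$, and put
$$\Lambda_i=Z^{-1}\big\{([1]+\omega_-)\times\Upsilon_i+\omega_+\times\Upsilon_{i'}\big\},\qquad Z=1+\textstyle\int d|\omega|\in[1,2].$$
Then $\Lambda_2-\Lambda_1=Z^{-1}([1]-\omega)\times(\Upsilon_2-\Upsilon_1)$. This measure annihilates $a^j(az)^l$ for $j+l\le k$: the second factor does so if $l\le1$, and the first if $l\ge2$. The difference in (iii) is $1/Z\ge1/2$. Also $\E[a]\le2$ under both laws, and $\E_1[a|z|]\le\delta_1$.

Now add the coordinates $v_{i\ell}$ one at a time, in increasing order of $\ell$. To add $v_{i\ell}$, take a new $\omega$ from Lemma \ref{l4} with $b=x=1/(\delta_{i'}u_\ell)$ and $L=L_{i\ell}$. Then $\int t\,d|\omega|\le u_\ell$. Put
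$$\chi=\frac{[1]+\omega_-}{1+\int d\omega_-},\qquad\chi'=\frac{x^{-1}[x]+\omega_+}{1+\int d\omega_-}.$$
These measures have the same moments of orders $1,\dots,k$. The first is a probability measure with $\int|t-1|d\chi\le u_\ell$. The second has total mass $s\le2/x=2\delta_{i'}u_\ell$. Extend the laws as follows.
\begin{itemize}
\item For the new $\Lambda_i$, draw the old coordinates from $\Lambda_i$, draw $t\sim\chi$ independently, and set $v_{i\ell}=tz$.
\item For the new $\Lambda_{i'}$, with probability $1-s$ draw the old coordinates from $\Lambda_{i'}$ and set $v_{i\ell}=0$. With probability $s$ draw them from $\Lambda_i$, draw $t\sim\chi'/s$ independently, and set $v_{i\ell}=tz$.
\end{itemize}
Property (i) is clear. Monomials free of $v_{i\ell}^\pm$ remain matched. A monomial of degree $j\ge1$ in $v_{i\ell}^\pm$ is $t^j$ times a function of the old coordinates. Under either new law, its mean is $\int t^jd\chi$ times the old $\Lambda_i$-mean of that function. This proves (ii).

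Each extension multiplies the difference in (iii) by $1-s$. The weights $s$ sum to at most $4\sum_\ell u_\ell\le1/2$, which proves (iii).

On the old coordinates, an extension only mixes one law into the other. It therefore preserves any bound on a mean that holds under both laws, such as $\E[a]\le2$. The mixing weights applied to $\Lambda_i$ at levels $\ell$ and above sum to at most $4\delta_iu_\ell$. Hence at every stage $\E_1[a|z|]\le\delta_1+8\delta_1u_1\le2\delta_1$, and $\E_2[a|z|]\le2=2\delta_2$.

When $v_{i\ell}$ is created, $\E[a|v_{i\ell}|]\le2\delta_i\int t\,d\chi\le4\delta_i$ under both laws. This proves (iv). At that moment $\E_i[a|v_{i\ell}-z|]\le2\delta_iu_\ell$. By (iv), the same mean under $\Lambda_{i'}$ is never more than $6$. Later mixing therefore adds at most $24\delta_iu_\ell$, which proves (v).\epf

\step{(b) The two models.} Put
$$\kappa=1-2c,\qquad q=1/(7kN),\qquad w=q/L_0,\qquad d=\lceil\pi_2/w\rceil.$$
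Then $dw/\pi_2\to1$, and $d\le N^{3/2}$ for large $N$. The set $\cX_N$ consists of a point $0$ and $d$ blocks. Block $j$ has a main point $j$ and tag points $(j,i,\ell,\pm)$. Given $\mathbf W=(W_1,\dots,W_d)$, define $P_{\mathbf W}$ with binary outcomes by the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
$x$ & $P(X=x,D=1)$ & $P(X=x,D=0)$ & $m(x)$\\
\midrule
$j$ & $wa_j$ & $wa_j(1+\kappa z_j)$ & $(1+z_j)/2$\\
$(j,i,\ell,\pm)$ & $qv_{ji\ell}^\pm/L_{i\ell}$ & $qv_{ji\ell}^\pm/L_{i\ell}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
At the point $0$ put $m=1/2$, and choose the two masses so that $P(D=1)=P(D=0)=1/2$. Note that $g(j)=2+\kappa z_j\in I$, and $g=2$ at the tags.

Each block has mass at most $3q+4kq\le1/N$. By (iv), $q\E|v_{i\ell}|/L_{i\ell}\le4wu_\ell^2$. So under either prior $\Lambda_i^d$ the blocks have expected total mass at most $7dw$.

Let $\cW_i$ be the set of $\mathbf W$ in the support of $\Lambda_i^d$ for which the blocks have total mass at most $\kappa/4$ and
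\begin{equation}\label{good}
w\sum_ja_j|z_j|\le k\pi_i,\qquad w\sum_ja_j|v_{ji\ell}-z_j|\le300k\pi_iu_\ell\quad(1\le\ell\le k).
\end{equation}
The bound on the total mass ensures overlap at $0$, so $P_{\mathbf W}\in\cM$ for $\mathbf W\in\cW_i$. By (v), Markov's inequality and a union bound, $\Lambda_i^d(\cW_i)\ge1-26/300-o(1)\ge0.9$.

If model $i$ is the $PS$ model, its piece consists of all laws in $\cM$ that share the law of $(X,D)$ with some $P_{\mathbf W}$, $\mathbf W\in\cW_i$. If it is the $OR$ model, its piece consists of all laws in $\cM$ that share the law of $(X,Y)$ given $D=1$ with some such $P_{\mathbf W}$. Thus Assumption \ref{a3} holds.

\step{(c) The lower bound for the union.} We have
$$\theta(P_{\mathbf W})=\frac12+w\sum_ja_j\Big(z_j+\frac\kappa2z_j^2\Big).$$
Let $t_i$ be the mean of the right side under $\Lambda_i^d$. By (ii) and (iii), $t_2-t_1\ge\kappa\pi_2/8$. The variance under either prior is at most $C\pi_2/N=o(\pi_2^2)$.

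Consider a sample of Poisson size with mean $2N$. Given $\mathbf W$, the counts of the possible observations are independent Poisson variables. Within a block their means $\lambda_o$ are linear in $a$, $az$ and the $v_{i\ell}^\pm$, and they sum to at most $2$. Expand $\prod_oe^{-\lambda_o}\lambda_o^{n_o}/n_o!$ as a power series in the $\lambda_o$. Summed over all count vectors $(n_o)$, the absolute values of the terms of degree $s$ total at most $4^s/s!$. The terms of degree at most $k$ have the same mean under $\Lambda_1$ and $\Lambda_2$. The blocks are independent. So the two mixture laws of all block counts are within total variation $d\sum_{s>k}4^s/s!=o(1)$.

Now modify the experiment by replacing the masses at $0$ with their prior means. The modified experiment is defined for every $\mathbf W$. These means are the same under both priors, so the two mixtures in the modified experiment are within $o(1)$.

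The masses at $0$ have prior variance at most $7dw/N=o(1/N)$, and their means are bounded away from zero. Poisson laws with means $\lambda,\lambda'$ are within total variation $|\sqrt\lambda-\sqrt{\lambda'}|$. Hence the modification changes the law of the data by $o(1)$, on average over $\mathbf W\in\cW_i$.

Suppose an estimator based on $N$ observations has root mean squared error at most $r$ on the union. Apply it to $N$ randomly selected points of the Poisson sample, which are available with probability $1-o(1)$. Select the $i$ for which $t_i$ is nearer to the estimate. In the modified experiment, under either prior, this test errs with probability at most
$$0.1+o(1)+\{32r/(\kappa\pi_2)\}^2.$$
The two error probabilities must sum to at least $1-o(1)$. Hence $r\ge\kappa\pi_2/64$ for large $N$. Since $\pi_2=N^{-\gamma}/k^3$, this is the claimed lower bound.

\step{(d) The upper bound for each model.} Let $P$ belong to the $N$th piece of model $i$, with associated $\mathbf W\in\cW_i$. Write $\mu_j=\mu(\{j\})$; for $j\ge1$ we have $\mu_j\le2wa_j$. We may assume that $n$ exceeds a constant.

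Split the sample into three folds of size $\lfloor n/3\rfloor$. Estimate $g$ on the first and $m$ on the second, and average $\hat m(X)+D\hat g(X)\{Y-\hat m(X)\}$ on the third. The conditional bias is $-\ip{\hat g-g}{\hat m-m}$. At the tags use $\hat g=2$ and $\hat m=1/2$. One of these is exact, so the tags contribute no bias.

At a point $j\in\{0,\dots,d\}$, each of $g(j)$ and $m(j)$ is a ratio $y_j/\mu_j$, where $y_j$ is $P(X=j)$ or $\E[DY1\{X=j\}]$. Define its crude estimate as the ratio of the empirical means $\hat y_j/\hat\mu_j$, clipped to the proper range, and as any value in that range if $\hat\mu_j=0$. Its error $\xi_j$ is bounded and satisfies $\mu_j|\xi_j|\le C(|\hat y_j-y_j|+|\hat\mu_j-\mu_j|)$. Therefore
\begin{equation}\label{crude}
\E\xi_j^2\le C/(n\mu_j).
\end{equation}
If $n\ge N^3$, use the crude estimates of both functions. By independence and Minkowski's inequality, the conditional bias has $L_2$ norm at most $C(d+1)/n\le Cn^{-1/2}$. The conditional variance is at most $C/n$, and we are done.

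Let $n<N^3$. At the main points, replace the estimate of the function that model $i$ restricts by $\hat g(j)=2+\kappa\hat z_j$ or $\hat m(j)=(1+\hat z_j)/2$. Here $\hat z_j$, defined below, is computed on that function's fold. Let $\xi_j$ now denote the crude errors for the other function; they are independent of $\hat z$. The mean squared error is at most
\begin{equation}\label{mse}
C\,\E\Big\{\sum_{j\ge1}\mu_j\xi_j(\hat z_j-z_j)\Big\}^2+\frac Cn\Big(1+\sum_{j\ge1}\mu_j\E\hat z_j^2\Big).
\end{equation}
If $k\pi_i\le n^{-\alpha_i}$, take $\hat z=0$. By (\ref{good}), the bound (\ref{mse}) is then at most $Cn^{-2\alpha_i}$.

Otherwise $N^{-3/2}\le n^{-\alpha_i}/(k\pi_i)<1$. We can then choose $\ell\le k$ with
\begin{equation}\label{level}
u_\ell\le n^{-\alpha_i}/(k\pi_i)\le16u_\ell.
\end{equation}
Write $v_j=v_{ji\ell}$. Use the first $n'=\lfloor cn/12\rfloor$ treated units of the fold. If there are fewer, put $\hat z=0$; this adds $O(1/n)$ to the mean squared error, and we condition on the complementary event. Let $K_j^\pm$ count the units at $(j,i,\ell,\pm)$, and set
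$$\lambda=2n'q/L_{i\ell},\qquad M=\lceil6\lambda\rceil+k,\qquad\hat z_j=\{\min(K_j^+,M)-\min(K_j^-,M)\}/\lambda.$$
The count $K_j^\pm$ is binomial with mean $\lambda v_j^\pm$, and at most one of the two is nonzero. We need three bounds.

First, $|\E\hat z_j-z_j|\le|v_j-z_j|+2^{-k}$. Indeed, $\E\hat z_j$ lies between $0$ and $v_j$. If $v_j\ne z_j$, then $|v_j-z_j|\ge1\ge|z_j|$ by (i), and the bound follows. The case $v_j=z_j=0$ is trivial. If $v_j=z_j\ne0$, the relevant count $K$ has mean $\lambda$, and
$$\E(K-M)^+\le\E[K1\{K>M\}]\le\lambda(e\lambda/M)^M\le\lambda2^{-k}.$$

Second, $\Var(\sum_jb_j\hat z_j)\le\sum_jb_j^2|v_j|/\lambda$ for any constants $b_j$. By the Efron--Stein inequality \cite{efron}, the variance is at most the sum over units of the mean squared change caused by deleting that unit. Deleting a unit at $(j,i,\ell,\pm)$ changes the sum by at most $|b_j|/\lambda$. The expected number of such units is $\lambda|v_j|$.

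Third, $\E\hat z_j^2\le(M/\lambda)|v_j|\le(6+2k/\lambda)|v_j|$.

By (\ref{good}), $\sum_j\mu_j|v_j-z_j|\le Ck\pi_iu_\ell$ and $\sum_j\mu_j|v_j|\le Ck\pi_i\le C$. Apply the first two bounds conditionally on $\xi$, with $b_j=\mu_j\xi_j$, and then use (\ref{crude}). With the third bound, this shows that (\ref{mse}) is at most
$$C\Big\{\frac1n+4^{-k}+(k\pi_iu_\ell)^2+\frac{k^2\pi_i}{n\lambda}\Big\}.$$
Each of the first three terms is at most $n^{-2\alpha_i}$. For the last, (\ref{level}) gives
$$\frac{k^2\pi_i}{n\lambda}\le\frac{Ck^5\pi_iN}{\delta_{i'}u_\ell^2n^2}\le\frac{Ck^7\pi_i^3Nn^{2\alpha_i-2}}{\delta_{i'}}\le Cn^{-2\alpha_i}\,\frac{Nr_i^3(n^{-\alpha_i})^{2/\alpha_i-4}}{\delta_{i'}}.$$
Here $n^{-\alpha_i}\le k\pi_i\le r_i$ and $2/\alpha_i-4\ge0$. The last fraction is therefore at most $Nr_i^{2/\alpha_i-1}/\delta_{i'}$, which equals $1$ by (\ref{balance}). Hence the mean squared error is at most $Cn^{-2\alpha_i}$, with $C$ free of $N$. This completes the proof of Theorem \ref{t3}.\epf

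\end{document}
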